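# Sharp Rates of Strong Convergence for General Iterative Methods for a Finite Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study how fast the solution $q$ of a strongly monotone, Lipschitz variational inequality over the common fixed points of $N$ nonexpansive mappings can be approximated in norm. Every such problem satisfies a one-sided error bound with some concave modulus $\varphi$. Define $E(t)$ by $\int_{E(t)}^\infty(\varphi^{-1}(s))^{-2}\,ds=t$. We prove that the $K$-mapping method of Singthong and Suantai, with suitable harmonic steps and without their summability conditions, satisfies $\|x_n-q\|^2=O(E(n))$. If $\varphi$ is known and $\varphi(r)/r\to\infty$ as $r\to0$, a block version has squared error at most $(1+o(1))E(n)$ after $n$ evaluations of the family. For $N\ge2$, in a separable infinite-dimensional space, no method based on such evaluations does better: each has squared error at least $(1-o(1))E(n)$ on some fixed problem, with arbitrarily high probability if the method is randomized.

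## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ is its set of fixed points. We consider nonexpansive mappings $T_1,\dots,T_N$ and write $F=\bigcap_{i=1}^NF(T_i)$.

In 1967, Halpern [1] studied the iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n, \tag{1.1}$$

which converges strongly to $P_{F(T)}u$ for suitable $\{\alpha_n\}$; see also Wittmann [2]. Moudafi [3] replaced $u$ by a contraction $f$, and Yamada [4] introduced the related hybrid steepest descent method.

In 2006, Marino and Xu [5] considered, for a strongly positive bounded linear operator $A$, the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n. \tag{1.2}$$

Its limit is the point $q\in F=F(T)$ determined by

$$\langle\gamma f(q)-Aq,\,p-q\rangle\le0,\qquad p\in F. \tag{1.3}$$

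In 2009, Kangtunyakarn and Suantai [6] associated with a finite family the *$K$-mapping*

$$U_{n,0}=I,\qquad U_{n,i}=\gamma_{n,i}T_iU_{n,i-1}+(1-\gamma_{n,i})U_{n,i-1}\quad(1\le i\le N),\qquad K_n=U_{n,N}. \tag{1.4}$$

In 2010, Singthong and Suantai [7] used it in the scheme

$$\begin{aligned}y_n&=\beta_nx_n+(1-\beta_n)K_nx_n,\\ x_{n+1}&=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).\end{aligned} \tag{1.5}$$

Their Theorem 2.1 gives strong convergence to the solution of (1.3). It assumes that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that $\beta_n$ and $\gamma_{n,i}$ stay away from $0$ and $1$, and that all the parameter sequences have bounded variation. It gives no rate.

It is by now well understood that averaging makes bounded variation unnecessary for convergence; see Suzuki [8], Aoyama and Kimura [9], and Cegielski, Reich, and Zalas [10]. On the quantitative side, Körnlein [11] obtained rates of metastability. For one mapping, Sabach and Shtern [12] and Lieder [13] bounded the residual $\|x_n-Tx_n\|$ by $O(1/n)$, and Park and Ryu [14] showed that Lieder's bound is exactly optimal. These results do not give a rate for $\|x_n-q\|$.

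In 2026, Barros, Guigues, Behling, and Santos [15] proved

$$\|x_n-q\|=O\big(\alpha_n^{\theta/(4-2\theta)}\big)$$

for (1.1) with projection-type operators in Euclidean space, under a Hölder error bound of exponent $\theta$. The preprint [16] gives upper bounds for viscosity iterations with $W$-mappings under weighted Hölder error bounds. These are the closest results known to us. They estimate particular iterations, whereas our aim is to find the best rate available to any method, together with its constant, under a general error bound.

We work under the following hypothesis, which contains the setting of [7].

**(H)** The mappings $T_1,\dots,T_N:C\to C$ are nonexpansive and $F\ne\emptyset$. The operator $A:H\to H$ is Lipschitz and satisfies $\langle Ax-Ay,x-y\rangle\ge\bar\gamma\|x-y\|^2$. The mapping $f:C\to H$ is $\alpha$-Lipschitz, where $\alpha\ge0$. Finally, $\gamma>0$ and $\mu:=\bar\gamma-\gamma\alpha>0$.

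Then $A-\gamma f$ is Lipschitz and strongly monotone, so (1.3) has a unique solution $q\in F$. Put

$$v=\gamma f(q)-Aq,\qquad \rho(x)=\Big(\frac1N\sum_{i=1}^N\|x-T_ix\|^2\Big)^{1/2}. \tag{1.6}$$

A *modulus* is a concave increasing bijection of $[0,\infty)$ onto itself. We call a modulus $\varphi$ *admissible* if, for every bounded set $\Omega\subset C$, there is $c\ge0$ such that

$$\langle v,x-q\rangle\le\mu\varphi(\rho(x))+c\rho(x),\qquad x\in\Omega. \tag{1.7}$$

By (1.3), $\langle v,x-q\rangle\le\|v\|\operatorname{dist}(x,F)$. Suppose that $\omega$ is a modulus and that on every bounded subset of $C$ there is an error bound

$$\operatorname{dist}(x,F)\le\omega(\rho(x))+c\rho(x). \tag{1.8}$$

Then $R\omega$ is admissible for every positive $R\ge\|v\|/\mu$. Condition (1.8) is a form of the regularity studied in [17], while (1.7) is analogous to the variational source conditions of regularization theory. As with those conditions [18], an admissible modulus always exists (Lemma 1.3).

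The *rate function* $E$ of a modulus $\varphi$ is defined by

$$\int_{E(t)}^\infty\frac{ds}{(\varphi^{-1}(s))^2}=t,\qquad t>0. \tag{1.9}$$

We measure work in *queries*. A query at $x$ returns $T_1x,\dots,T_Nx$. Evaluations of $A$, $f$, and $P_C$ are not counted. One step of (1.5) needs at most $N$ queries.

To reach the best constant, we introduce a block version of (1.5). Let $\bar T=N^{-1}\sum_iT_i$. For an integer $m\ge1$, put $\tau=1/(12\sqrt m)$ and $l_m=\lceil\tau^{-1}\log\tau^{-1}\rceil$, and define $S_m:C\to C$ by

$$z_0=x,\qquad z_{k+1}=\tau x+(1-\tau)\bar Tz_k,\qquad S_mx=\bar T^{\,m}z_{2l_m}. \tag{1.10}$$

This takes $m+2l_m=(1+o(1))m$ queries as $m\to\infty$. Given $\varphi$, with right derivative $\varphi'_+$, start from $t_0=1$ and set

$$\begin{gathered}h_n=\varphi^{-1}(E(t_n)),\qquad M_n=\frac{\varphi(h_n)}{h_n},\qquad m_n=\lceil M_n^{1/3}\rceil,\qquad t_{n+1}=t_n+m_n,\\ \lambda_n=\varphi'_+(h_n)+\frac{M_n}{m_n},\qquad \alpha_n=\frac{m_nh_n}{\mu\lambda_n}.\end{gathered} \tag{1.11}$$

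For $x_0\in C$, the block scheme is

$$\begin{aligned}y_n&=S_{m_n}x_n,\\ x_{n+1}&=P_C\big(\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n\big).\end{aligned} \tag{1.12}$$

In this paper we prove three theorems. Theorem 2.1 contains the theorem of [7]. It also shows that (1.5), with suitable harmonic steps, has squared error $O(E(n))$ for every admissible modulus, without knowledge of that modulus. Theorem 2.2 shows that (1.12) has squared error at most $(1+o(1))E(n)$ after $n$ queries, provided that $\varphi(r)/r\to\infty$ as $r\to0$. Theorem 2.3 gives the matching lower bound for every method, when $N\ge2$ and $H$ is separable and infinite-dimensional. It uses a single problem for all $n$.

We will use the following lemmas.

**Lemma 1.1** (see [19]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$ for all large $n$, where $\tau_n\in(0,1)$, $\sum\tau_n=\infty$, and $\limsup b_n\le0$. Then $a_n\to0$.*

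**Lemma 1.2** (demiclosedness; see [20]). *If $T:C\to C$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup p$, and $\|x_n-Tx_n\|\to0$, then $p\in F(T)$.*

**Lemma 1.3.** *Under (H), an admissible modulus exists.*

*Proof.* For each $k\ge1$ there is $r_k>0$ such that $\langle v,x-q\rangle\le\mu/k$ whenever $x\in C$, $\|x\|\le k$, and $\rho(x)\le r_k$. Otherwise, weak compactness and Lemma 1.2 would give $p\in F$ with $\langle v,p-q\rangle\ge\mu/k$, contrary to (1.3). We may take $r_k$ strictly decreasing to $0$. Then

$$\varphi(r)=r+\sum_{k=1}^\infty\frac{\min\{1,r/r_{k+1}\}}{k(k+1)}$$

is a modulus, and $\varphi(r)\ge1/k$ for $r\ge r_{k+1}$.

Let $x\in C$ and $\|x\|\le j$. If $0<\rho(x)\le r_j$, then $r_{k+1}<\rho(x)\le r_k$ for some $k\ge j$, so $\langle v,x-q\rangle\le\mu\varphi(\rho(x))$. If $\rho(x)=0$, this inequality is (1.3). If $\rho(x)>r_j$, then (1.7) holds with $c=\|v\|(j+\|q\|)/r_j$. □

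**Lemma 1.4.** *Let $\varphi$ be a modulus and $\psi=\varphi^{-1}$. Then (1.9) defines a decreasing bijection $E$ of $(0,\infty)$ onto itself, and:*

(i) *$E'=-\psi(E)^2$, and $E$ is convex;*

(ii) *$1/E$ is concave, and $tE(t)$ is nondecreasing;*

(iii) *$\varphi(r)\le2E(t)+2r\sqrt{tE(t)}$ for all $r\ge0$ and $t>0$.*

*Proof.* Since $\psi(s)/s$ is nondecreasing, the integral of $1/\psi^2$ converges at infinity and diverges at zero. This gives the first assertion, and differentiation gives (i).

The derivative $(1/E)'=(\psi(E)/E)^2$ is nonincreasing in $t$, and $1/E(t)\to0$ as $t\to0$. This proves (ii).

Finally, with $E=E(t)$, we have $t\ge\int_E^{2E}ds/\psi(s)^2\ge E/\psi(2E)^2$. Thus $\varphi(\sqrt{E/t})\le2E$, and concavity gives $\varphi(r)\le2E\max\{1,r\sqrt{t/E}\}$. □

**Lemma 1.5.** *Assume (H). Let $0<\alpha_n\to0$, and let $x_n,y_n\in C$ satisfy the second line of (1.5). Put $d_n=\|x_n-q\|^2$ and $D_n=d_n-\|y_n-q\|^2$, and suppose that $D_n\ge0$ for all $n$. Then $\{x_n\}$ is bounded and, for some constant $c$,*

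$$d_{n+1}\le(1-2\mu\alpha_n)d_n-(1-2\bar\gamma\alpha_n)D_n+2\alpha_n\langle v,y_n-q\rangle+c\alpha_n^2. \tag{1.13}$$

*Proof.* Let $\xi_n=\gamma f(x_n)-Ay_n$. Since $\|y_n-q\|\le\|x_n-q\|$, we have $\|\xi_n\|^2\le c_1(1+d_n)$ and

$$\langle\xi_n-v,y_n-q\rangle\le\gamma\alpha d_n-\bar\gamma(d_n-D_n)=-\mu d_n+\bar\gamma D_n.$$

Expanding $d_{n+1}\le\|y_n-q+\alpha_n\xi_n\|^2$ gives (1.13) with $c_1(1+d_n)$ in place of $c$.

Moreover, $2\langle v,y_n-q\rangle\le\mu d_n/2+2\|v\|^2/\mu$. Hence $d_{n+1}\le(1-\mu\alpha_n)d_n+c_2\alpha_n$ for large $n$. So $\{d_n\}$ is bounded, and (1.13) follows. □

**Lemma 1.6.** *Assume (H). Let $0<a\le b<1$, $\gamma_{n,i}\in[a,b]$, and $\beta_n\in[0,b]$. For $x\in C$ and $y=\beta_nx+(1-\beta_n)K_nx$,*

$$\|x-q\|^2-\|y-q\|^2\ge\sigma\rho(y)^2,\qquad\sigma=\frac{a(1-b)^2}{(2N+1)^2}.$$

*Proof.* Put $z_i=U_{n,i}x$ and $d=\max_i\|z_{i-1}-T_iz_{i-1}\|$. We have

$$\|z_i-q\|^2\le\|z_{i-1}-q\|^2-\gamma_{n,i}(1-\gamma_{n,i})\|z_{i-1}-T_iz_{i-1}\|^2.$$

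Summation and convexity give $\|x-q\|^2-\|y-q\|^2\ge a(1-b)^2d^2$. Since $y$ lies on the segment $[z_0,z_N]$, we have $\|y-z_{i-1}\|\le Nd$. Therefore $\|y-T_iy\|\le(2N+1)d$ for every $i$. □

**Lemma 1.7.** *Assume (H), and let $x\in C$ and $y=S_mx$. Then $D:=\|x-q\|^2-\|y-q\|^2\ge0$. With $r=\sqrt{D/m}$, there is $w\in C$ such that*

$$\|w-q\|\le\|x-q\|,\qquad\rho(w)\le r,\qquad\|y-w\|\le mr.$$

*Proof.* Use the notation of (1.10) and write $l=l_m$, so that $(1-\tau)^l\le\tau\le1/2$. Let $z^*$ be the fixed point of the contraction $z\mapsto\tau x+(1-\tau)\bar Tz$, and put $d=\|z^*-x\|$. Then

$$\|z^*-\bar Tz^*\|=\frac{\tau d}{1-\tau},\qquad \|z_k-z^*\|\le\tau d\quad(k\ge l).$$

In particular, $\|z_k-x\|\ge d/2$ for $k\ge l$, and $G:=\|z_{2l}-\bar Tz_{2l}\|\le4\tau d$.

The numbers $\Delta_k=\|x-q\|^2-\|z_k-q\|^2$ satisfy $\Delta_0=0$ and

$$\Delta_{k+1}\ge(1-\tau)\Delta_k+\tau(1-\tau)\|x-\bar Tz_k\|^2\ge(1-\tau)\Delta_k+\tau\|z_{k+1}-x\|^2.$$

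Thus they are nonnegative, and

$$\Delta_{2l}\ge\big(1-(1-\tau)^l\big)\frac{d^2}4\ge\frac{d^2}8\ge mG^2. \tag{1.14}$$

Let $w_j=\bar T^jz_{2l}$. By nonexpansiveness, $\|w_j-w_{j+1}\|\le G$ and $\|w_{j+1}-q\|\le\|w_j-q\|$. Hence $D\ge\Delta_{2l}\ge mG^2$, that is, $G\le r$. Also,

$$\begin{aligned}\|w_{j+1}-q\|^2&=\frac1N\sum_i\|T_iw_j-q\|^2-\frac1N\sum_i\|T_iw_j-w_{j+1}\|^2\\&\le\|w_j-q\|^2-\rho(w_j)^2+\|w_j-w_{j+1}\|^2.\end{aligned}$$

Summing and using (1.14), we get $\sum_{j<m}\rho(w_j)^2\le D$. So some $w=w_j$ with $j<m$ has $\rho(w)\le r$, and $\|y-w\|\le mG\le mr$. □

## 2. Main Results

We begin with the rate of convergence of (1.5).

**Theorem 2.1.** *Assume (H). Let $\varphi$ be any admissible modulus, with rate function $E$. Let $x_0\in C$, and let $\{x_n\}$ be generated by (1.5), where:*

(C1) *$\alpha_n\in(0,1]$ and $\alpha_n\to0$;*

(C2) *$\sum_n\alpha_n=\infty$;*

(C3) *$\beta_n\in[0,b]$ and $\gamma_{n,i}\in[a,b]$ for some $0<a\le b<1$.*

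*Then $\{x_n\}$ converges strongly to the solution $q$ of (1.3). If also*

(C4) *$\limsup_n(1/\alpha_{n+1}-1/\alpha_n)<2\mu$,*

*then*

$$\|x_n-q\|^2=O\big(E(1/\alpha_n)\big). \tag{2.1}$$

*In particular, the steps $\alpha_n=c_0/(n+c_0)$ with $c_0>1/(2\mu)$ give $\|x_n-q\|^2=O(E(n))$.*

*Proof.* Put $r_n=\rho(y_n)$ and $E_n=E(1/\alpha_n)$. By Lemma 1.6, $D_n\ge\sigma r_n^2$, so Lemma 1.5 applies. In particular, $\{y_n\}$ and $\{r_n\}$ are bounded. On a bounded interval, $r$ is at most a constant multiple of $\varphi(r)$. Hence (1.7) and Lemma 1.4(iii) give

$$2\alpha_n\langle v,y_n-q\rangle\le c_1\alpha_n\varphi(r_n)\le2c_1\alpha_nE_n+2c_1r_n\sqrt{\alpha_nE_n}\le\frac\sigma2r_n^2+c_2\alpha_nE_n.$$

By Lemma 1.4(ii), $\alpha_n\le E_n/E(1)$. Substituting into (1.13), we obtain, for large $n$,

$$d_{n+1}\le(1-2\mu\alpha_n)d_n+c_3\alpha_nE_n. \tag{2.2}$$

Since $E_n\to0$, Lemma 1.1 yields $d_n\to0$.

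Under (C4), choose $\nu\in(0,2\mu)$ with $1/\alpha_{n+1}\le1/\alpha_n+\nu$ for large $n$. Lemma 1.4(ii) gives

$$E_{n+1}\ge\frac{E_n}{1+\nu\alpha_n}\ge(1-\nu\alpha_n)E_n.$$

Fix $n_0$ large and let $B=\max\{d_{n_0}/E_{n_0},\,c_3/(2\mu-\nu)\}$. By (2.2) and induction, $d_n\le BE_n$ for all $n\ge n_0$. The last assertion follows from (2.1) and Lemma 1.4(ii). □

In view of Lemma 1.3, Theorem 2.1 applies to every problem and every choice of parameters covered by [7, Theorem 2.1]. For the block scheme, the implied constant can be brought down to $1$.

**Theorem 2.2.** *Assume (H). Let $\varphi$ be an admissible modulus such that $\varphi(r)/r\to\infty$ as $r\to0$. Let $\hat x_k$ be the last iterate of (1.11)–(1.12) completed within $k$ queries. Then*

$$\limsup_{k\to\infty}\frac{\|\hat x_k-q\|^2}{E(k)}\le1. \tag{2.3}$$

*Proof.* Write $E_n=E(t_n)=M_nh_n$. Since $t_n\to\infty$, we have $h_n\to0$, $M_n\to\infty$, and $m_n\to\infty$. Moreover,

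$$\frac{m_n}{\lambda_n}\le\frac{m_n^2}{M_n}\to0,\qquad\text{so that}\qquad\alpha_n=o(h_n)=o(E_n). \tag{2.4}$$

Concavity gives $\lambda_n\le(1+1/m_n)M_n$. Together with Lemma 1.4(i), this shows that, for large $n$,

$$m_nh_n^2\le\tfrac32\mu\alpha_nE_n,\qquad E_{n+1}\ge E_n-m_nh_n^2\ge\big(1-\tfrac32\mu\alpha_n\big)E_n. \tag{2.5}$$

Hence $E_{n+1}/E_n\to1$. Since $E_n\to0$, it also follows that $\sum\alpha_n=\infty$.

Lemmas 1.5 and 1.7 apply. Write $D_n=m_nr_n^2$ with $r_n\ge0$. The points $w$ supplied by Lemma 1.7 stay in a bounded set, so (1.7) gives

$$\langle v,y_n-q\rangle\le\mu\varphi(r_n)+(c+\|v\|m_n)r_n=\mu\varphi(r_n)+\mu\varepsilon_n\lambda_nr_n,$$

where $\varepsilon_n=(c+\|v\|m_n)/(\mu\lambda_n)\to0$ by (2.4). By concavity,

$$\varphi(r_n)\le E_n+\varphi'_+(h_n)(r_n-h_n)\le\Big(1+\frac1{m_n}\Big)E_n+\lambda_n(r_n-h_n).$$

Insert these bounds into (1.13) and use $\mu\alpha_n\lambda_n=m_nh_n$. We get

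$$\begin{aligned}d_{n+1}\le{}&(1-2\mu\alpha_n)d_n+2\mu\alpha_n\Big(1+\frac1{m_n}\Big)E_n-2m_nh_n^2+c\alpha_n^2\\&+m_n\big[2(1+\varepsilon_n)h_nr_n-(1-2\bar\gamma\alpha_n)r_n^2\big].\end{aligned}$$

For large $n$, the bracket is at most $(1+\varepsilon_n)^2h_n^2/(1-2\bar\gamma\alpha_n)=(1+o(1))h_n^2$. By (2.4) and (2.5),

$$d_{n+1}-E_{n+1}\le(1-2\mu\alpha_n)(d_n-E_n)+o(\alpha_nE_n).$$

Thus $b_n=\max\{d_n/E_n-1,0\}$ satisfies

$$b_{n+1}\le\frac{1-2\mu\alpha_n}{1-\frac32\mu\alpha_n}\,b_n+o(\alpha_n)\le\big(1-\tfrac12\mu\alpha_n\big)b_n+o(\alpha_n).$$

By Lemma 1.1, $\limsup d_n/E_n\le1$.

Computing $x_n$ takes $k_n=\sum_{j<n}(m_j+2l_{m_j})=(1+o(1))t_n$ queries. If $k_n\le k<k_{n+1}$, then $\hat x_k=x_n$, and Lemma 1.4(ii) gives

$$E(k)\ge E(k_{n+1})=(1+o(1))E_{n+1}=(1+o(1))E_n.$$

This proves (2.3). □

Next we show that (2.3) cannot be improved, even in the case

$$C=H,\qquad A=I,\qquad\gamma=1,\qquad f\equiv u, \tag{2.6}$$

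where $\mu=1$, $q=P_Fu$, and $v=u-q$.

A *method* chooses query points $X_1,X_2,\dots$ and returns an estimate $\hat x_n$ after $n$ queries. Each query point and each estimate is an arbitrary measurable function of a random seed and of the answers already received. These functions may depend on $u$, $N$, $\varphi$, and $R$.

Hiding coordinates in directions that a method has not explored is the resisting-oracle idea of Nemirovsky and Yudin [21], used for fixed point problems in [14]. Allowing a tolerance in those coordinates, in order to handle randomization, follows the robust zero-chains of [22]. The main task here is to construct nonexpansive mappings of this kind with a prescribed modulus and no loss in the constant.

**Theorem 2.3.** *Let $H$ be separable and infinite-dimensional, and let $u\in H$, $N\ge2$, $R>0$, and $\eta\in(0,1)$. Let $\varphi$ be any modulus, with rate function $E$. For every method there are nonexpansive mappings $T_1,\dots,T_N:H\to H$ with $F\ne\emptyset$ such that, with $q=P_Fu$:*

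(i) *$\|u-q\|=R$ and $\operatorname{dist}(x,F)\le R^{-1}\varphi(\rho(x))+\rho(x)$ for all $x\in H$; in particular, $\varphi$ is admissible for (2.6);*

(ii) *with probability at least $1-\eta$, and hence surely if the method is deterministic,*

$$\liminf_{n\to\infty}\frac{\|\hat x_n-q\|^2}{E(n)}\ge1. \tag{2.7}$$

*Proof.* The notation in this proof is independent of (1.11).

*Step 1. Numerical sequences.* Choose $h_1>0$ so small that $2h_1^2<\varphi(h_1)<R^2$. By concavity, $2r^2<\varphi(r)$ on $(0,h_1]$. Therefore

$$\varphi(h_{k+1})=\varphi(h_k)-(1+1/k)h_k^2$$

defines a positive decreasing sequence. It is square summable, so it tends to zero. For $k\ge1$, put

$$e_k=\varphi(h_k),\qquad M_k=\frac{e_k}{h_k},\qquad\delta_k=\frac{h_k^2}{2kM_k},\qquad v_k=h_k-\delta_k.$$

The sequence $M_k$ is nondecreasing, $h_k<M_k$, and

$$2\delta_k\le\frac{h_k}k,\qquad e_k=\sum_{j\ge k}(h_j^2+2M_j\delta_j)=\sum_{j\ge k}(1+1/j)h_j^2. \tag{2.8}$$

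We claim that

$$\liminf_{k\to\infty}e_k/E(k)\ge1. \tag{2.9}$$

Fix $L>1$ and put $Y=1/E$. Since $e_{k+1}/e_k=1-(1+1/k)h_k/M_k\to1$, for large $k$ we have

$$\frac1{e_{k+1}}-\frac1{e_k}\le LM_k^{-2}.$$

If $e_k\le E(k+1)$, then Lemma 1.4 and the monotonicity of $\varphi^{-1}(s)/s$ give $M_k^{-2}\le Y'(k+1)\le Y(k+1)-Y(k)$. Otherwise, $1/e_{k+1}\le Y(k+1)+LM_1^{-2}$. By induction, $1/e_k-LY(k)$ is bounded above. Since $Y(k)\to\infty$ and $L>1$ is arbitrary, (2.9) follows.

*Step 2. The model mappings.* Index the coordinates of real $\ell^2$ by $0,1,2,\dots$, and denote the unit vectors by $\mathbf b_k$. Put $h_0=0$. Since $\sum_{k\ge1}v_k^2\le e_1<R^2$, we can choose $v_0>0$ so that $v=(v_0,v_1,\dots)$ has norm $R$. For $k\ge1$, define

$$a_k=\sum_{j<k}v_j\mathbf b_j,\qquad\ell_k(w)=\langle a_k,w\rangle,\qquad\varphi_k(r)=\begin{cases}M_kr,&r\le h_k,\\\varphi(r),&r\ge h_k.\end{cases}$$

Each $\varphi_k$ is concave, increasing, and $M_k$-Lipschitz on $\mathbb R$. On $[0,\infty)$ it equals $\min\{M_kr,\varphi(r)\}$, so there $\varphi_k\le\varphi_j$ whenever $k\le j$. The set

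$$Q_k=\{(s,w)\in\mathbb R\oplus\ell^2:\ \ell_k(w)+e_k\le\varphi_k(s+h_k-w_k)\}$$

is closed and convex and contains the origin. Thus the reflection $2P_{Q_k}-I$ is nonexpansive and fixes the origin. It reads and changes only the coordinates $s,w_0,\dots,w_k$.

The inequality defining $Q_k$ is strictly feasible. By the Lagrange multiplier rule,

$$P_{Q_k}(s,w)=\big(s+\lambda\tau,\ w-\lambda(a_k+\tau\mathbf b_k)\big) \tag{2.10}$$

for some $\lambda\ge0$ and some supergradient $\tau\in[0,M_k]$ of $\varphi_k$. Let $(s',w')$ be the reflected point, so that $s'=s+2\lambda\tau$. Then $s'\ge s$, and $w'\le w$ coordinatewise. At the projected point (2.10), the argument of $\varphi_k$ is $s'+h_k-w_k$, and the value of $\ell_k$ is at least $\ell_k(w')$. Hence

$$\ell_k(w')+e_k\le\varphi_k(s'+h_k-w_k). \tag{2.11}$$

Note that the right side contains the old coordinate $w_k$.

Given $w\in\ell^2$, define

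$$s_0=0,\qquad w^{(0)}=(\min\{w_j,h_j\})_{j\ge0},\qquad(s_k,w^{(k)})=(2P_{Q_k}-I)(s_{k-1},w^{(k-1)}).$$

This sequence is bounded. The numbers $s_k$ and the coordinates of $w^{(0)}-w^{(k)}$ are nonnegative and nondecreasing in $k$. By monotone convergence, $(s_k,w^{(k)})$ converges in norm to a point $(\bar s,\bar w)$. As a pointwise limit of nonexpansive mappings, $w\mapsto(\bar s,\bar w)$ is nonexpansive.

Let $\zeta$ be a primitive $N$th root of unity. On the real Hilbert space $\mathcal X=\mathbb C\oplus\ell^2$, define

$$V_i(z,w)=(\zeta^i\bar s,\ \bar w),\qquad i=1,\dots,N.$$

These mappings are nonexpansive. Since $N\ge2$, we have $\sum_i\zeta^i=0$, so their residual (1.6) satisfies

$$\rho(z,w)^2=|z|^2+\bar s^2+\|w-\bar w\|^2. \tag{2.12}$$

*Step 3. Fixed points and the error bound.* Put $g_k(w)=\ell_k(w)+M_kw_k$ and

$$Z=\{w\in\ell^2:\ w_j\le h_j\ (j\ge0),\quad g_k(w)\le0\ (k\ge1)\}.$$

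We have the convex combination

$$\ell_{k+1}=\Big(1-\frac{v_k}{M_k}\Big)\ell_k+\frac{v_k}{M_k}\,g_k. \tag{2.13}$$

Let $w\in Z$. Then $\ell_1(w)\le0$, so (2.13) gives $\ell_k(w)\le0$ for all $k$, and hence $\langle v,w\rangle\le0$. As $0\in Z$, it follows that $P_Zv=0$.

Moreover, $(0,w)\in Q_k$ for every $k$. If $w_k\ge0$, this is the inequality $g_k(w)\le0$. If $w_k<0$, it follows from $\ell_k(w)\le0$. Thus every $V_i$ fixes $\{0\}\times Z$.

Now let $w\in\ell^2$ be arbitrary and fix $p\ge0$. By (2.11) and monotonicity,

$$\ell_k(\bar w)+e_k\le\varphi_k(s_p+h_k-\bar w_k),\qquad1\le k\le p. \tag{2.14}$$

We show by induction that $g_k(\bar w)\le\varphi(s_p)$ for $k\le p$ and $\ell_k(\bar w)\le\varphi(s_p)$ for $k\le p+1$. First, $\ell_1(\bar w)\le0$. Suppose that $k\le p$ and $\ell_k(\bar w)\le\varphi(s_p)$, and write $t=\bar w_k\le h_k$. There are three cases.

- If $t\le0$, then $g_k(\bar w)\le\ell_k(\bar w)\le\varphi(s_p)$.
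- If $t>0$ and $s_p\le t$, then (2.14) gives $g_k(\bar w)\le M_ks_p\le\varphi(s_p)$.
- If $0<t<s_p$, then (2.14) and concavity give
$$g_k(\bar w)\le\varphi(h_k+s_p-t)-\varphi(h_k)+M_kt\le\varphi(s_p)-\varphi(t)+M_kt\le\varphi(s_p).$$

In each case, (2.13) gives $\ell_{k+1}(\bar w)\le\varphi(s_p)$, which completes the induction.

For $k>p$, (2.8) gives

$$g_k(\bar w)\le\ell_{p+1}(\bar w)+\sum_{p<j<k}h_j^2+e_k\le\varphi(s_p)+e_{p+1}.$$

Also, $M_kv_k=e_k-M_k\delta_k\ge\sum_{j\ge k}v_j^2$, so $g_k(v)\ge R^2$ for all $k$. Since $v$ has positive coordinates, the point $\bar w-R^{-2}(\varphi(s_p)+e_{p+1})v$ belongs to $Z$. Therefore

$$\operatorname{dist}(\bar w,Z)\le\frac{\varphi(s_p)+e_{p+1}}R,\qquad p\ge0. \tag{2.15}$$

Letting $p\to\infty$ and using (2.12), we obtain

$$\operatorname{dist}\big((z,w),\{0\}\times Z\big)\le\rho(z,w)+R^{-1}\varphi(\rho(z,w)). \tag{2.16}$$

In particular, the common fixed point set of the $V_i$ is exactly $\{0\}\times Z$.

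*Step 4. A query uncovers at most one new coordinate.* Let $k\ge1$, and suppose that

$$|w_j-v_j|\le\delta_j\qquad\text{for all }j\ge k. \tag{2.17}$$

Then $h_j-2\delta_j\le w_j\le h_j$ for $j\ge k$, so these coordinates are unchanged in $w^{(k-1)}$. By (2.11),

$$\ell_k(w^{(k)})+e_k\le\varphi_k(s_k)+2M_k\delta_k.$$

For every $j>k$, it follows from (2.8) that

$$\ell_j(w^{(k)})+e_j\le\ell_k(w^{(k)})+\sum_{k\le i<j}h_i^2+e_j\le\varphi_k(s_k)\le\varphi_j\big(s_k+h_j-w_j^{(k)}\big).$$

So $(s_k,w^{(k)})\in Q_j$ for all $j>k$, and hence $(\bar s,\bar w)=(s_k,w^{(k)})$. Consequently, under (2.17),

$$V_i(z,w)-(z,w)=\Phi_{i,k}(z,w_0,\dots,w_k). \tag{2.18}$$

Here $\Phi_{i,k}$ is the continuous mapping, with values in $\mathbb C\oplus\operatorname{span}\{\mathbf b_0,\dots,\mathbf b_k\}$, obtained by truncating only the coordinates $0,\dots,k$ and applying only the first $k$ reflections.

*Step 5. Placing the model in $H$.* For a linear isometry $J:\mathcal X\to H$, put

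$$\pi x=(0,v)+J^*(x-u),\qquad T_ix=x+J(V_i\pi x-\pi x).$$

The mapping $x\mapsto(\pi x,(I-JJ^*)(x-u))$ is an isometry of $H$ onto $\mathcal X\oplus(\operatorname{ran}J)^\perp$, and it transforms $T_i$ into $V_i\times I$. So the $T_i$ are nonexpansive, $q=u-J(0,v)$, and (i) follows from Step 3 for every $J$.

It remains to choose $J$. Fix an orthonormal sequence in $H$, and use three of its members to define $J$ on $\mathbb C\oplus\mathbb R\mathbf b_0$. We choose $u_k=J(0,\mathbf b_k)$, $k\ge1$, inductively among the remaining members. At the same time we simulate the method, answering its $k$th query by formula (2.18). That answer involves no $u_j$ with $j>k$.

Once $u_1,\dots,u_{k-1}$ are chosen, the simulated random vectors $X_1,\dots,X_k$ and $\hat x_1,\dots,\hat x_{k-1}$ are defined. By Bessel's inequality, if $X$ is one of them, the coefficients of $X-u$ along the orthonormal sequence tend to zero pointwise, and hence in probability. We can therefore choose an unused member $u_k$, not depending on the seed, such that

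$$|\langle X-u,u_k\rangle|\le\delta_k\quad\text{for all these }X$$

with probability at least $1-\eta2^{-k}$. This defines $J$.

With probability at least $1-\eta$, all these events occur. Then $\pi X_k$ satisfies (2.17) for every $k$, so the simulation coincides with the true run on $T_1,\dots,T_N$. Moreover, for $j>n$, the $j$th coordinate of $\pi\hat x_n$ is at least $h_j-2\delta_j$. Since $\pi q=0$, (2.8) gives

$$\|\hat x_n-q\|^2\ge\sum_{j>n}(1-1/j)^2h_j^2=(1-o(1))e_{n+1}.$$

Now (2.7) follows from (2.9) and the inequality $E(n+1)\ge nE(n)/(n+1)$. □

For $\varphi(r)=\kappa Rr^\theta$, formula (1.9) gives

$$E(t)=(\kappa R)^{2/(2-\theta)}\Big(\frac{\theta}{(2-\theta)t}\Big)^{\theta/(2-\theta)}. \tag{2.19}$$

The three theorems then take the following explicit form.

**Corollary 2.4.** *Let $0<\theta<1$ and $\kappa,R>0$. Consider the problems that satisfy (H), $\|v\|\le\mu R$, and (1.8) with $\omega(r)=\kappa r^\theta$. Put*

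$$\Lambda=(\kappa R)^{1/(2-\theta)}\Big(\frac\theta{2-\theta}\Big)^{\theta/(4-2\theta)}.$$

(i) *On each of these problems, the scheme (1.5), with (C3) and the harmonic steps of Theorem 2.1, satisfies $\|x_n-q\|=O(n^{-\theta/(4-2\theta)})$.*

(ii) *On each of them, the block scheme with $\varphi(r)=\kappa Rr^\theta$ satisfies*

$$\limsup_{n\to\infty} n^{\theta/(4-2\theta)}\|\hat x_n-q\|\le\Lambda.$$

(iii) *Let $N\ge2$ and $\eta\in(0,1)$, and let $H$ be separable and infinite-dimensional. For every method there is one of these problems on which, with probability at least $1-\eta$,*

$$\liminf_{n\to\infty} n^{\theta/(4-2\theta)}\|\hat x_n-q\|\ge\Lambda.$$

The assumption $N\ge2$ cannot be dropped. For one mapping, the same construction shows that the optimal exponent is the larger number $\theta/2$.

**Corollary 2.5.** *Let $N=1$ and $0<\theta<1$, and assume (2.6).*

(i) *If (H) holds and (1.8) holds with $\omega(r)=\kappa r^\theta$, then (1.1), with $x_0=u$ and $\alpha_n=1/(n+2)$, satisfies $\|x_n-q\|=O(n^{-\theta/2})$.*

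(ii) *Let $H$ be separable and infinite-dimensional, and let $R>0$ and $\eta\in(0,1)$. There is $\kappa=\kappa(\theta,R)$ with the following property. For every method, some nonexpansive mapping of $H$ satisfies $\|u-q\|=R$ and (1.8) with $\omega(r)=\kappa r^\theta$, while $\liminf_nn^{\theta/2}\|\hat x_n-q\|>0$ with probability at least $1-\eta$.*

*Proof.* (i) Lieder [13] proved that this iteration satisfies $\|x_n-Tx_n\|\le2\|u-q\|/(n+1)$. For $y_n=Tx_n$ we have $\rho(y_n)\le\rho(x_n)$. Thus (1.8) and (1.13) give

$$d_{n+1}\le(1-2\alpha_n)d_n+c\alpha_n^{1+\theta}.$$

Since $\alpha_{n+1}^\theta\ge(1-\alpha_n)\alpha_n^\theta$, induction yields $d_n=O(\alpha_n^\theta)$.

(ii) Carry out the construction of Theorem 2.3 with $\varphi(r)=r^\vartheta$, where $\vartheta=2\theta/(1+\theta)$. Then $\vartheta/(2-\vartheta)=\theta$, so $E(n)$ is a positive multiple of $n^{-\theta}$ by (2.19). Use the single nonexpansive mapping $V(z,w)=(0,\bar w)$, which fixes $\{0\}\times Z$, and let $r=\|(z,w)-V(z,w)\|$.

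By (2.10), the $k$th reflection lowers $w_0$ by $2\lambda v_0$ and raises $s$ by at most $2\lambda M_k$. Hence $s_p\le M_pr/v_0$ for $p\ge1$.

If $r>0$, let $p$ be the number of indices $k\ge1$ with $h_k\ge r^{1/(2-\vartheta)}$. Since $M_k=h_k^{\vartheta-1}$, we get $s_p\le r^{1/(2-\vartheta)}/v_0$ and $e_{p+1}\le r^\theta$. Then (2.15) gives

$$\operatorname{dist}\big((z,w),\{0\}\times Z\big)\le r+R^{-1}(1+v_0^{-\vartheta})r^\theta.$$

For $r=0$, the same inequality follows by letting $p\to\infty$ in (2.15). So $F(V)=\{0\}\times Z$, and the required error bound holds. Steps 4 and 5 apply to $V$ without change and give (2.7). □

**Remark 2.6.** If $\varphi(r)/r$ stays bounded as $r\to0$, Theorems 2.1 and 2.3 determine the optimal order, but we make no claim about the optimal constant. The lower bounds concern general nonexpansive mappings in infinite dimension. They do not exclude faster methods in a fixed finite dimension, or when every $T_i$ is a metric projection.
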